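# Adaptive Bayes Estimation of a Regression Function with Mixtures of Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

*Stima Bayesiana Adattiva di una Funzione di Regressione con Misture di Leggi Iniziali Log-Concave*

**Riassunto:** Si studia la regressione non parametrica con disegno aleatorio ed errori gaussiani. Se la legge iniziale è una mistura di leggi log-concave, con una debole condizione di sommabilità sui pesi, la massa iniziale attorno alla vera funzione basta a garantire la velocità di convergenza in $L_2$ della media a posteriori. Non occorrono condizioni di entropia né modifiche della verosimiglianza. Inoltre, ogni insieme convesso lontano dalla vera funzione ha probabilità a posteriori esponenzialmente piccola. Un controesempio mostra che la convessità non si può omettere. Si trattano anche classi di funzioni non uniformemente limitate.

**Keywords:** adaptation, Bayesian model averaging, log-concave prior, random design regression.

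## 1. Introduction

When the regularity of a regression function is unknown, a Bayesian averages over several models. One would like the resulting estimator to be accurate as soon as one model carries a good prior, however large the other models may be.

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent observations with common law $P_0$, where
$$Y_i=r_0(X_i)+\xi_i .$$
The covariates have an arbitrary law $P_X$ on a standard Borel space, and $r_0$ is bounded. The errors are independent of the covariates and centered normal with known variance, which we scale to one. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P_X)$. Given countably many priors $\Pi_q$ and positive weights $w_q$ summing to one, let $\Pi=\sum_q w_q\Pi_q$. The Bayes estimator is $\hat r_n=\int r\,d\Pi(r|Z_1,\dots,Z_n)$.

Theorem 1 of Scricciolo (n.d.) concerns uniformly bounded models. It asserts that the single condition
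$$\Pi_p(\{r:\|r-r_0\|_2\le C_1\epsilon_{n,p}\})\ge C_2e^{-C_3n\epsilon_{n,p}^2}\tag{1}$$
makes the posterior concentrate within distance $O(\epsilon_{n,p})$ of $r_0$. That paper deduces that $\hat r_n$ is adaptive and asks whether uniform boundedness can be removed. The assertion, however, needs repair. Its proof writes the likelihood ratio as the square root of the ratio for half the variance, and bounds its expectation through a Hellinger affinity. That bound requires data with the halved variance; under $P_0$ the expectation is one. Proposition 1 below shows that the statement itself fails.

Known general results either assume more than (1) or change the estimator. The adaptation theorems of Huang (2004), Ghosal *et al.* (2008) and Han (2021) follow the testing approach of Ghosal *et al.* (2000). They require entropy bounds, together with conditions that limit the weight or the prior mass of the larger models. Prior mass alone suffices if the likelihood is raised to a power less than one (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya *et al.*, 2019), or if predictive densities are averaged over all sample sizes (Barron, 1987). The fixed design bounds for exponential weights of Leung and Barron (2006) and Dalalyan and Tsybakov (2008) need twice the Bayesian temperature. The random design bound of Høgsgaard *et al.* (2026) needs a bounded loss and a sufficiently high temperature. For unbounded priors, Yang and Dunson (2016) clip the regression function, while Xie *et al.* (2019) and Rosa (2025) exploit the structure of series and Gaussian process priors.

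We treat the ordinary posterior and replace the entropy condition by a weaker one, in which the points of a net become arbitrary log-concave laws. In particular, let the models be uniformly bounded, let every $\Pi_q$ be log-concave, and let $\sum_q w_q^\alpha<\infty$ for some $\alpha<1$. Then (1) alone gives the rate $\epsilon_{n,p}$ for $\hat r_n$ in $L_2(P_X)$. It also gives exponentially small posterior mass to all distant *convex* sets simultaneously. The posterior itself may contract polynomially more slowly, so the result on $\hat r_n$ cannot be obtained from a contraction theorem. To our knowledge, no bound of this generality was available for the untempered hierarchical Bayes estimator.

Section 2 contains the theorem, its extension to unbounded priors, an application and the counterexample. Section 3 discusses the remaining limitations.

## 2. Main Result

All laws are defined on a measurable space $\mathcal R$ of square integrable functions on which $(r,x)\mapsto r(x)$ is measurable. A law is *log-concave* if every vector $(r(x_1),\dots,r(x_k))$ has a log-concave, possibly degenerate, distribution. Examples are point masses, Gaussian processes, series with independent Laplace or uniform coefficients, and such series conditioned on a convex set of coefficients.

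Put
$$d(r,s)=\Big(\log\int e^{(r-s)^2}dP_X\Big)^{1/2}.$$
Then $\|r-s\|_2\le d(r,s)\le\|r-s\|_\infty$, and $d(r,s)\le e^{b^2/2}\|r-s\|_2$ if $\|r-s\|_\infty\le b$. A probability measure is *$\epsilon$-log-concave* if it is the law of $r$ for some random pair $(r,s)$ such that $s$ has a log-concave law and $d(r,s)\le\epsilon$ almost surely.

Fix $B\ge\|r_0\|_\infty+1$, and let
$$r^B=\max\{-B,\min(r,B)\},\qquad \hat r_n^B=\int r^B\,d\Pi(r|Z_1,\dots,Z_n).$$
For uniformly bounded models and $B$ large enough, $r^B=r$ and $\hat r_n^B=\hat r_n$.

**Theorem 1** *Let $\Pi$ be any prior, $A,C\ge0$ and $n\epsilon^2\ge1$. Suppose that*
$$\Pi(\{r:d(r,r_0)\le\epsilon\})\ge e^{-Cn\epsilon^2},\tag{2}$$
*and that there are a measure $\Gamma_0$ and $\epsilon$-log-concave probability measures $\Gamma_1,\dots,\Gamma_N$ with*
$$\Pi\le\Gamma_0+\Gamma_1+\dots+\Gamma_N,\qquad N\le e^{An\epsilon^2},\qquad\Gamma_0(\mathcal R)\le e^{-(C+4)n\epsilon^2}.\tag{3}$$
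*Let $M=c_0B\sqrt{A+C+3}$, where $c_0$ is an absolute constant. Then, with $P_0^n$-probability at least $1-3e^{-n\epsilon^2}$,*
$$\sup_K\Pi(\{r:r^B\in K\}|Z_1,\dots,Z_n)\le2e^{-n\epsilon^2},\tag{4}$$
*where $K$ ranges over all closed convex subsets of $L_2(P_X)$ at distance greater than $M\epsilon$ from $r_0$, and*
$$\|\hat r_n^B-r_0\|_2\le M\epsilon+4Be^{-n\epsilon^2}.\tag{5}$$

*Proof.* The letter $c$ denotes absolute constants that may change from line to line. For a vector, matrix or tensor, $|\cdot|^2$ is the sum of the squared entries. Let
$$h=r-r_0,\qquad\bar h=r^B-r_0,\qquad\mathbf h=(h(X_i))_{i\le n},\qquad\bar{\mathbf h}=(\bar h(X_i))_{i\le n}.$$
With $\xi=(\xi_i)_{i\le n}$, the likelihood ratio is $R_n(r)=\exp(\xi\cdot\mathbf h-|\mathbf h|^2/2)$. Put $L_n=\int R_n\,d\Pi$ and
$$H(g,\delta)=\{r:\langle\bar h,g\rangle>\delta\},\qquad U_n(\Gamma,\delta)=\sup_{\|g\|_2=1}\int_{H(g,\delta)}R_n\,d\Gamma.$$
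By Fatou's lemma, the supremum can be restricted to a countable dense set, so it is measurable.

We use three standard facts.

(a) Let a probability measure on $\mathbb R^n$ have density $e^{-|v|^2/2}$ times a log-concave function, on some affine subspace. Then $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. Moreover, $\mathbb Ee^{\theta f}\le e^{\theta^2/2}$ for every centered 1-Lipschitz $f$ and real $\theta$ (see Bobkov and Ledoux, 2000). For such $f$ it follows that $P(f>\sqrt{2t})\le e^{-t}$, that $\mathbb Ee^{f^2/4}\le2$, and that $\mathbb E[f|H]\le\sqrt{2t}$ whenever $P(H)\ge e^{-t}$.

(b) For smooth integrable $f$, $\mathbb Ee^{f(\xi)-\mathbb Ef(\xi)}\le\mathbb Ee^{\pi^2|\nabla f(\xi)|^2/8}$. This is the Maurey–Pisier inequality (Pisier, 1986).

(c) The fourth central moment of a real log-concave variable is at most $c$ times its squared variance (Borell, 1974).

*Step 1: an auxiliary moment bound.* For a log-concave law $\nu$ on $\mathbb R^n$, define
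$$F(y)=\log\int e^{y\cdot v-|v|^2/2}d\nu(v),\qquad d\nu_y(v)=e^{y\cdot v-|v|^2/2-F(y)}d\nu(v),\qquad D=-\mathbb EF(\xi).$$
Then $\mathbb Ee^{F(\xi)}=1$, so $D\ge0$. The derivatives $u=\nabla F$, $V=\nabla^2F$ and $T=\nabla^3F$ are the mean, covariance and third central moment of $\nu_y$. Fact (a) applies to $\nu_y$ and gives $0\preceq V\preceq I$. We claim that
$$a:=\mathbb E|u(\xi)|^2\le28D,\qquad b:=\mathbb E|V(\xi)|^2\le13a.\tag{6}$$

We first bound $T$ by an argument from stochastic localization (Chen, 2021), arranged as in Guan (2024, proof of Lemma 2.4). Fix $y$ and choose coordinates in which $V(y)$ is diagonal, with entries $\ell_1\ge\dots\ge\ell_n$. Let
$$\tilde v=v-u(y),\qquad\omega_i=\sum_{j,k\ge i}T_{ijk}^2,\qquad f_i=\sum_{j,k\ge i}T_{ijk}\tilde v_j\tilde v_k.$$
Under $\nu_y$, fact (a) gives $\operatorname{Var}f_i\le4\sum_{j,k\ge i}T_{ijk}^2\ell_k\le4\ell_i\omega_i$. Hence $\omega_i=\operatorname{Cov}(\tilde v_i,f_i)\le2\ell_i\sqrt{\omega_i}$. By the symmetry of $T$,
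$$|T|^2\le3\sum_i\omega_i\le12|V|^2.$$

Thus $F$ and its first three derivatives grow at most polynomially. Let $e_k$ be the squared norm of the component of degree $k$ in the Hermite expansion of $F$. Then
$$a=\sum_k ke_k,\qquad b=\sum_k k(k-1)e_k,\qquad\mathbb E|T(\xi)|^2=\sum_k k(k-1)(k-2)e_k.$$
By the Cauchy–Schwarz inequality,
$$b^2\le a\sum_k k(k-1)^2e_k=a\,(b+\mathbb E|T(\xi)|^2)\le13ab.$$
This proves the second inequality in (6).

For $\theta>0$, the map $y\mapsto y+\theta u(y)$ is a diffeomorphism of $\mathbb R^n$. Changing variables in $\mathbb Ee^{F(\xi)}=1$ and applying Jensen's inequality gives
$$0\ge\mathbb E\Big[F(\xi+\theta u)-\theta\,\xi\cdot u-\tfrac12\theta^2|u|^2+\log\det(I+\theta V)\Big],$$
with $u$ and $V$ evaluated at $\xi$. By convexity, $F(\xi+\theta u)\ge F(\xi)+\theta|u|^2$. Integration by parts gives $\mathbb E\,\xi\cdot u=\mathbb E\operatorname{tr}V$, and $\log\det(I+\theta V)\ge\theta\operatorname{tr}V-\theta^2|V|^2/2$. Therefore
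$$D\ge\theta a-\theta^2(a+b)/2\ge(\theta-7\theta^2)a.$$
Taking $\theta=1/14$ completes the proof of (6).

*Step 2: an alternative for one log-concave law.* Let $\mu$ be log-concave and $t\ge1$. Condition on the design, and let $\nu$ be the law of $\mathbf h$ under $\mu$. Then $\int R_n\,d\mu=e^{F(\xi)}$. Under the posterior $\rho$ corresponding to $\mu$, the vector $\mathbf h$ has law $\nu_\xi$. Define the 2-Lipschitz function
$$\Psi(v)=\Big(\sum_i\min(v_i^4,v_i^2)\Big)^{1/2}.$$
We show that, outside an event of probability at most $3e^{-t}$, either $F(\xi)\le-t$ or
$$F(\xi)\le t,\qquad|u(\xi)|\le c\sqrt t,\qquad\int\Psi\,d\nu_\xi\le c\sqrt t.\tag{7}$$

Suppose first that $D\ge282t$. The function $|u|$ is 1-Lipschitz, and (6) gives $|u|^2\le56D+2(|u|-\mathbb E|u|)^2$. By (a) and (b), with $\theta=1/140$,
$$\mathbb Ee^{\theta F(\xi)}\le2e^{-\theta D+70\theta^2D}=2e^{-D/280}.$$
Hence $P(F(\xi)>-t)\le2e^{t/140-D/280}\le2e^{-t}$.

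Suppose next that $D<282t$. By (c),
$$\int\Psi\,d\nu_y\le2|u(y)|+\Big(\sum_i\int(v_i-u_i(y))^4d\nu_y\Big)^{1/2}\le2|u(y)|+c|V(y)|.$$
By (6), both $|u(\xi)|$ and $\int\Psi\,d\nu_\xi$ therefore have expectation at most $c\sqrt t$. The map $y\mapsto\int\Psi\,d\nu_y$ is 2-Lipschitz, because its derivative in a unit direction $e$ is $\operatorname{Cov}_{\nu_y}(\Psi,e\cdot v)\le2$. Thus each of the last two bounds in (7) fails with probability at most $e^{-t}$. So does the first, by Markov's inequality.

The alternative holds for every design, and hence also unconditionally.

*Step 3: from the design points to $L_2(P_X)$.* No uniform law of large numbers is available, since the support of $\mu$ is unrestricted. We use instead two independent copies $r,r'$ of the regression function. Let $z=\bar h\bar h'/(8B^2)$, so that $|z|\le1/2$, and put
$$W=\iint R_n(r)R_n(r')\exp\Big\{-\mathbf h\cdot\mathbf h'+n\!\int\! z\,dP_X-\sum_i z(X_i)-\sum_i z(X_i)^2\Big\}d\mu(r)\,d\mu(r').$$
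Given the design, $R_n(r)R_n(r')$ has mean $e^{\mathbf h\cdot\mathbf h'}$. Also $e^{-z-z^2}\le1-z$, so $\int e^{-z-z^2}dP_X\le\exp(-\int z\,dP_X)$. Hence $\mathbb E_0^nW\le1$. Outside an event of probability at most $4e^{-t}$, we thus have both $W\le e^t$ and the alternative of Step 2. Fix such a sample.

Let $H$ be any measurable set with $\int_HR_n\,d\mu>e^{-t}$. Then $F(\xi)>-t$, so (7) holds and $\rho(H)\ge e^{-2t}$. Write $\rho_H=\rho(\cdot|H)$. Applying (a) to linear functions of $\mathbf h$ and to $\Psi(\mathbf h)/2$ gives
$$a_H:=\Big|\int\mathbf h\,d\rho_H\Big|\le c\sqrt t,\qquad b_H:=\int\Psi(\mathbf h)\,d\rho_H\le c\sqrt t.$$
The value $\bar h(x)$ lies between $0$ and $h(x)$, is at most $2B$ in modulus, and equals $h(x)$ when $|h(x)|\le1$. Consequently,
$$|\bar{\mathbf h}-\mathbf h|\le\Psi(\mathbf h),\qquad\sum_i\bar h(X_i)^4\le4B^2\Psi(\mathbf h)^2,\qquad\sum_i z(X_i)^2\le\frac{\Psi(\mathbf h)\Psi(\mathbf h')}{16B^2}.$$
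Restrict the integral defining $W$ to $H\times H$, and apply Jensen's inequality under $\rho_H\otimes\rho_H$. With $\bar h_H=\int\bar h\,d\rho_H$, we obtain
$$t\ge\log W\ge-2t-a_H^2+\frac{n\|\bar h_H\|_2^2-(a_H+b_H)^2}{8B^2}-\frac{b_H^2}{16B^2}.$$
Since $B\ge1$, this gives $\|\bar h_H\|_2\le c_1B\sqrt{t/n}$ for an absolute constant $c_1$. That inequality is impossible when $H=H(g,c_1B\sqrt{t/n})$ with $\|g\|_2=1$. We conclude that
$$P_0^n\Big(U_n\big(\mu,c_1B\sqrt{t/n}\big)>e^{-t}\Big)\le4e^{-t}.\tag{8}$$

*Step 4: perturbation.* Let $\Gamma$ be $\epsilon$-log-concave. Let $\pi$ be the law of the corresponding pair $(r,s)$, and $\mu$ the law of $s$. Since $\|r^B-s^B\|_2\le\epsilon$, the Cauchy–Schwarz inequality yields
$$U_n(\Gamma,\delta+\epsilon)^2\le U_n(\mu,\delta)\int\frac{R_n(r)^2}{R_n(s)}\,d\pi(r,s).$$
A Gaussian integral gives $\mathbb E_0^n[R_n(r)^2/R_n(s)]=e^{nd(r,s)^2}$. For $t\ge\max(1,n\epsilon^2)$, the integral in the last display therefore exceeds $e^{2t}$ with probability at most $e^{-t}$. Using (8) with $4t$ in place of $t$, and putting $c_0=2c_1+1$, we get
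$$P_0^n\Big(U_n\big(\Gamma,c_0B\sqrt{t/n}\big)>e^{-t}\Big)\le4e^{-4t}+e^{-t}\le2e^{-t}.\tag{9}$$
For log-concave $\Gamma$, this holds for every $t\ge1$.

*Step 5: conclusion.* We have $\mathbb E_0^n[1/R_n(r)]=e^{nd(r,r_0)^2}$. Restricting $L_n$ to the set in (2) and using Jensen's inequality gives $\mathbb E_0^n[1/L_n]\le e^{(C+1)n\epsilon^2}$. Hence
$$P_0^n\big(L_n<e^{-(C+2)n\epsilon^2}\big)\le e^{-n\epsilon^2}.\tag{10}$$
Apply (9) to $\Gamma_1,\dots,\Gamma_N$ with $t=(A+C+3)n\epsilon^2$, and Markov's inequality to $\int R_n\,d\Gamma_0$. Outside an event of probability at most $2e^{-n\epsilon^2}$,
$$U_n(\Pi,M\epsilon)\le\int R_n\,d\Gamma_0+\sum_{j=1}^N U_n(\Gamma_j,M\epsilon)\le2e^{-(C+3)n\epsilon^2}.$$
Together with (10), this bounds the posterior mass of every $H(g,M\epsilon)$ by $2e^{-n\epsilon^2}$. Projecting $r_0$ on a set $K$ as in (4) shows that $\{r:r^B\in K\}$ lies in some $H(g,M\epsilon)$, which proves (4). For (5), take $g$ in the direction of $\hat r_n^B-r_0$ and use $\langle\bar h,g\rangle\le2B$. $\square$

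**Corollary 1** *Let $\Pi=\sum_qw_q\Pi_q$, where every $\Pi_q$ is log-concave and $S=\sum_qw_q^\alpha<\infty$ for some $\alpha\in(0,1)$.*

*(i) Suppose that the models are uniformly bounded and that (1) holds for some $p$, with $n\epsilon_{n,p}^2\ge\log n$. Then there is a constant $M$ such that, almost surely for all large $n$,*
$$\|\hat r_n-r_0\|_2\le M\epsilon_{n,p},$$
*and every closed convex set at distance greater than $M\epsilon_{n,p}$ from $r_0$ has posterior mass at most $2e^{-n\epsilon_{n,p}^2}$.*

*(ii) With no boundedness assumption on the models, for every $n$ and an absolute constant $c$,*
$$\mathbb E_0^n\|\hat r_n^B-r_0\|_2^2\le\frac{cB^2}{1-\alpha}\,\inf_{p,\ \epsilon>0}\Big\{\epsilon^2+\frac1n\log\frac{eS}{w_p\,\Pi_p(\|r-r_0\|_2\le\epsilon)}\Big\}.\tag{11}$$

*Proof.* For $k\ge1$, let $s_k=(2k+\log S)/(1-\alpha)$. At most $e^{s_k}$ weights exceed $e^{-s_k}$. The others have sum at most $Se^{-(1-\alpha)s_k}=e^{-2k}$.

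(i) Under uniform boundedness, (1) implies (2) for some fixed $C$, with $\epsilon$ a sufficiently large multiple of $\epsilon_{n,p}$. Taking $2k=(C+4)n\epsilon^2$ gives (3) with $A=(C+4+\log S)/(1-\alpha)$. Apply Theorem 1 and the Borel–Cantelli lemma.

(ii) Let $\delta_k=c_0B\sqrt{2s_k/n}$. Apply (9) with $t=2s_k$ to the components of weight greater than $e^{-s_k}$, and Markov's inequality to the rest of the mixture. This gives
$$P_0^n\big(U_n(\Pi,\delta_k)>2e^{-k}\big)\le2e^{-k}.$$
Let $k^*$ be the largest integer $k\ge1$ for which this event occurs, or zero if there is none. Then $\mathbb E_0^nk^*\le\sum_k2ke^{-k}\le2$.

Put $m=k^*+1+\lceil\log_+(1/L_n)\rceil$. For all integers $k\ge m$ and all unit $g$, the set $H(g,\delta_k)$ has posterior mass at most $2e^{-(k-m)}$. Moreover, $\delta_k^2=\beta(k+\frac12\log S)$, where $\beta=4c_0^2B^2/((1-\alpha)n)$. Summing the tail bounds,
$$\|\hat r_n^B-r_0\|_2^2\le\sup_{\|g\|_2=1}\int\langle\bar h,g\rangle_+^2\,d\Pi(r|Z_1,\dots,Z_n)\le\delta_m^2+4\beta.$$
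Since $\mathbb E_0^nL_n=1$, we have $\mathbb E_0^n\log_+(1/L_n)\le1-\mathbb E_0^n\log L_n$. Finally, restrict $L_n$ to the $p$-th component on the ball of radius $\epsilon$. Jensen's inequality gives
$$-\mathbb E_0^n\log L_n\le n\epsilon^2/2-\log\{w_p\Pi_p(\|r-r_0\|_2\le\epsilon)\},$$
and (11) follows. $\square$

For unbounded priors, clipping can be dropped if tall and narrow departures from $r_0$ are unlikely a priori.

**Corollary 2** *Let (2) and (3) hold for all large $n$, with fixed $A,C$ and $\epsilon=\epsilon_n$, where $n\epsilon_n^2\ge2\log n$. Suppose that $\int\|r\|_2^2\,d\Pi<\infty$ and that, for every $\kappa>0$, there is a $B$ such that, for all large $n$,*
$$\Pi\Big(\|r\|_\infty>B,\ \int\min\{(r-r_0)^2,1\}\,dP_X\le\kappa\epsilon_n\Big)\le e^{-\kappa n\epsilon_n^2}.\tag{12}$$
*Then $\|\hat r_n-r_0\|_2=O(\epsilon_n)$ almost surely.*

*Proof.* Take $\kappa=\max(128,2C+8)$ and a corresponding $B\ge\|r_0\|_\infty+1$. Let
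$$G_n=\Big\{\frac1n\sum_i e^{-(Y_i-r_0(X_i))^2/2}\ge\frac1{\sqrt2}-\frac{\kappa\epsilon_n}{16}\Big\}.$$
When the regression function is $r$, each summand has mean
$$\frac1{\sqrt2}\int e^{-h^2/4}dP_X\le\frac1{\sqrt2}-\frac18\int\min(h^2,1)\,dP_X.$$
By Hoeffding's inequality, $P_0^n(G_n^c)\le e^{-\kappa n\epsilon_n^2}$. The same bound holds for the probability of $G_n$ under any $r$ with $\int\min(h^2,1)\,dP_X>\kappa\epsilon_n$. By (12) and the Cauchy–Schwarz inequality,
$$\mathbb E_0^n\Big[\mathbb I_{G_n}\int_{\|r\|_\infty>B}\|r\|_2R_n\,d\Pi\Big]\le\Big(2e^{-\kappa n\epsilon_n^2}\int\|r\|_2^2\,d\Pi\Big)^{1/2}.$$
Markov's inequality, (10) and the Borel–Cantelli lemma now give $\|\hat r_n-\hat r_n^B\|_2\le e^{-n\epsilon_n^2}$ almost surely for all large $n$. Conclude by (5). $\square$

For uniformly bounded models, the entropy and sieve conditions of Ghosal *et al.* (2000) give, up to constants, a special case of (3). There $\Gamma_j$ is the prior conditioned on a small ball, and its log-concave partner is the point mass at the center. Theorem 1 allows that partner to have any dimension and any spread.

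The weight condition in Corollary 1 is of the kind used by Walker (2004) for the masses of small balls. Here it applies to whole models and takes no account of their size. It holds for every finite list and for $w_q\propto q^{-a}$ with $a>1$. For bounded models, (11) is uniform over any class on which (1) holds with common constants, so it yields adaptation in the minimax sense.

The sets in (4) may depend on the data. For bounded models, every closed convex credible set of level above $2e^{-n\epsilon^2}$ therefore comes within $M\epsilon$ of $r_0$.

**Ellipsoidal classes in $L_2[0,1]$.** Let $P_X$ be uniform on $[0,1]$, and let $\{\phi_j\}$ be orthonormal with $\|\phi_j\|_\infty\le L$. For integers $q\ge1$, put
$$\mathcal R_q(Q)=\Big\{\sum_j r_j\phi_j:\ \sum_j j^{2q}r_j^2<Q\Big\}.$$
For fixed $Q$, these classes are uniformly bounded. Let $\mu_{k,q}$ be the law of $r=\sum_{j\le k}j^{-q-1/2}\zeta_j\phi_j$, with independent standard normal $\zeta_j$. Let $\mu_q=\sum_k\lambda_k\mu_{k,q}$, where the probabilities $\lambda_k$ satisfy $\lambda_k\ge e^{-\gamma k}$ for some $\gamma>0$.

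Scricciolo's prior is $\Pi=\sum_q w_q\,\mu_q(\cdot|\mathcal R_q(Q))$. We also consider the unbounded prior $\Pi^*=\sum_q w_q\mu_q$, which does not involve $Q$. We show that, for both priors, arbitrary positive weights, and every $p$ and $r_0\in\mathcal R_p(Q)$,
$$\|\hat r_n-r_0\|_2=O(n^{-p/(2p+1)})\quad\text{almost surely.}$$

To check (2), let $k=\lceil n^{1/(2p+1)}\rceil$, and let $r_{0j}$ be the coefficients of $r_0$. Consider the functions $\sum_{j\le k}r_j\phi_j$ with $|r_j-r_{0j}|\le\vartheta k^{-p-1/2}$ for all $j\le k$. For a small fixed $\vartheta>0$, they lie in $\mathcal R_p(Q)$ and within distance $(\vartheta+\sqrt Q)k^{-p}$ of $r_0$. By the Gaussian shift formula and symmetry, their $\mu_{k,p}$-probability is at least
$$e^{-Qk/2}\prod_{j\le k}P\big(|\zeta_j|\le\vartheta(j/k)^{p+1/2}\big)\ge e^{-O(k)},$$
where we used $k!\ge(k/e)^k$. So (2) holds for both priors, with $\epsilon_n$ a multiple of $n^{-p/(2p+1)}$.

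To check (3), let $\tau_J=\sum_{j>J}j^{-3/2}|\zeta_j|$. Gaussian concentration gives
$$P\big(\tau_J>2J^{-1/2}+\sqrt x/J\big)\le e^{-x},\qquad x>0.\tag{13}$$
Let $s$ be the series $r$ cut after $n$ terms if $q\le n$, and after one term otherwise. Then $\|r-s\|_\infty$ is at most $L\tau_n$ in the first case and $L2^{-n}\tau_1$ in the second. By (13), it is at most $3L/\sqrt n=o(\epsilon_n)$, except on an event of probability at most $e^{-n}$.

Group the pairs $(k,q)$ according to the Gaussian law of $s$. There are at most $n^2$ groups. Replacing $r$ by $s$ on the exceptional event makes the mixture over each group $\epsilon_n$-log-concave. Thus $\Pi^*$ satisfies (3), with $N\le n^2$ and $\Gamma_0(\mathcal R)\le e^{-n}$. Since $\mu_q(\mathcal R_q(Q))\ge\lambda_1P(\zeta_1^2<Q)$, the prior $\Pi$ is at most a constant multiple of $\Pi^*$. Repeating each $\Gamma_j$ a bounded number of times gives (3) for $\Pi$ too.

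Condition (12) is trivial for $\Pi$. For $\Pi^*$, note that $\int\|r\|_2^2\,d\Pi^*\le\sum_j j^{-3}$, and let $J=\lfloor1/(4L^2\kappa\epsilon_n)\rfloor$. If $\int\min(h^2,1)\,dP_X\le\kappa\epsilon_n$, then $\|h\|_2\le(1+\|h\|_\infty)\sqrt{\kappa\epsilon_n}$. Hence
$$\|h\|_\infty\le L\sqrt J\|h\|_2+L\tau_J+L\sum_j|r_{0j}|\le\frac{1+\|h\|_\infty}2+L\tau_J+L\sum_j|r_{0j}|.$$
By (13), $\tau_J=O(1+\sqrt n\,\epsilon_n^2)=O(1)$ outside an event of prior probability at most $e^{-\kappa n\epsilon_n^2}$. This proves (12), and Corollary 2 applies.

The same classes show that convexity cannot be omitted from (4).

**Proposition 1** *Let $r_0=0$. There are log-concave priors $\Pi_1$ on $\mathcal R_1(2)$ and $\Pi_4$ on $\mathcal R_4(2)$ such that (1) holds with $\epsilon_{n,4}=n^{-4/9}$, whereas $\Pi=(\Pi_1+\Pi_4)/2$ satisfies*
$$\Pi(\{r:\|r-r_0\|_2\le n^{-7/16}\}|Z_1,\dots,Z_n)\to0$$
*in probability along a subsequence.*

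*Proof.* Let $m_0=0$, $m_1=2$ and $m_{k+1}=2^{m_k}$ for $k\ge1$. Under both priors the coefficients are independent and uniform. Under $\Pi_4$, the range of $r_j$ is $[-j^{-5},j^{-5}]$. Under $\Pi_1$, it is $[-m_k^{-2},m_k^{-2}]$ for $m_{k-1}<j\le m_k$. Both laws are log-concave, and they are carried by the stated classes because $\sum_j j^{-2}<2$.

Let $\epsilon=n^{-4/9}$ and $J=\lceil\epsilon^{-2/9}\rceil$. Under $\Pi_4$, we have $\sum_{j>J}r_j^2\le\epsilon^2/9$. Hence, for large $n$,
$$\Pi_4(\|r\|_2\le\epsilon)\ge\big(\epsilon/(2\sqrt J)\big)^J\ge e^{-n\epsilon^2},$$
which gives (1).

Now take $m=m_k$ and $n=\lfloor m^{7/2}/\log m\rfloor$, with $k\to\infty$. Let $\Pi'$ be $\Pi_1$ conditioned on $|r_j|\le m^{-2}$ for all $j\le m_{k-1}=\log_2m$. This event has probability at least $m^{-2\log_2m}$. Under $\Pi'$, the coefficients are independent and symmetric, with $|r_j|\le b_j:=\max(m,j)^{-2}$. So $\|r\|_\infty\le2L/m$ and $\sum_j b_j^4\le2m^{-7}$.

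The variable $L_n'=\int R_n\,d\Pi'$ has mean one. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then Hoeffding's lemma,
$$\mathbb E_0^n(L_n')^2=\iint\Big(\int e^{rr'}dP_X\Big)^nd\Pi'd\Pi'\le e^{16L^4n/m^4}\iint e^{n\langle r,r'\rangle}d\Pi'd\Pi'\le e^{16L^4n/m^4+n^2/m^7}\to1.$$
Thus $L_n'\to1$ in probability, and $L_n\ge\frac14m^{-2\log_2m}$ with probability tending to one.

Let $\delta=n^{-7/16}$, so that $m^4\delta^2=o(m)$. Under $\Pi_1$, the variable $m^4\|r\|_2^2$ dominates a sum of $m-\log_2m$ independent variables in $[0,1]$ with mean $1/3$. By Hoeffding's inequality, $\Pi_1(\|r\|_2\le\delta)\le e^{-cm}$ for large $m$. Under $\Pi_4$, each event $\{|r_j|\le\delta\}$ with $j\le(2\delta)^{-1/5}$ has probability at most $1/2$. Hence, for some $a>0$ and all large $k$,
$$\mathbb E_0^n\int_{\|r\|_2\le\delta}R_n\,d\Pi=\Pi(\|r\|_2\le\delta)\le e^{-n^a}.$$
Markov's inequality and the lower bound on $L_n$ complete the proof. $\square$

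Since $7/16<4/9$, this contradicts Theorem 1 of Scricciolo (n.d.). For the same prior, Corollary 1 gives $\|\hat r_n-r_0\|_2=O(n^{-4/9})$ almost surely.

## 3. Final Remarks

A log-concave model can have a large marginal likelihood while its posterior is widely spread, as in Proposition 1. The proof of Theorem 1 shows that this spread is small in every single direction and cancels in the posterior mean. This is why the Bayes estimator adapts with no control on the size of the competing models.

Some restrictions remain. We do not claim adaptation for arbitrary priors under (1) alone, nor that (3) is necessary. Uniform boundedness has been removed for the clipped estimator, which needs a bound on $r_0$ only, and for the unclipped estimator under the conditions of Corollary 2. Finally, Steps 1 and 3 use Gaussian errors with the correct variance. We do not know whether the results persist when the variance is unknown.
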